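# Optimal algorithms for non-self contractions without nonexpansive retractions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Splitting algorithms for operators defined only on a closed convex set $U$ usually assume a sunny nonexpansive retraction onto $U$. We study what can be computed without it, for $k$-contractions $S:U\to E$ that have a fixed point. For pointwise constraints in separable, uniformly convex and uniformly smooth Lebesgue–Bochner spaces, the best worst-case relative error after $N$ evaluations is exactly $\min\{1,kc(U)\}^N$. The geometric constant $c(U)$ equals $1$ precisely when the retraction exists. Over all domains in an infinite-dimensional $L_p$ space, $1<p<\infty$, the error is exactly $\min\{1,k\Lambda_p\}^N$, where $\Lambda_p$ is Franchetti's constant. For $p\ne2$, the threshold $k=1/\Lambda_p$ is the same on every proper closed convex subset of $L_p(0,1)$ with nonempty interior. On half of a cube, it separates polynomial time from NP-hardness under randomized reductions. For strongly accretive Lipschitz operators, we find the critical condition number when $p$ is close to $2$.

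**KEYWORDS** Non-self mapping; accretive operator; sunny nonexpansive retraction; optimal algorithm; Banach space

## 1. Introduction

Let $U$ be a closed convex subset of a smooth real Banach space $E$. We write $J_q$ for the duality mapping with $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$, and we put $J=J_2$. A mapping $S:U\to E$ is a $k$-contraction, $0<k<1$, if
$$\|Su-Sv\|\le k\|u-v\|,\quad \forall\,u,v\in U.$$
An operator $B:U\to E$ is $\mu$-strongly accretive, respectively $\alpha$-inverse strongly accretive, if for all $u,v\in U$,
$$\langle Bu-Bv,J(u-v)\rangle\ge\mu\|u-v\|^2,\quad\text{respectively}\quad\langle Bu-Bv,J_q(u-v)\rangle\ge\alpha\|Bu-Bv\|^q.$$
A mapping $T$ is a strict pseudocontraction if $I-T$ is inverse strongly accretive.

Forward-backward splitting for accretive operators was studied by López et al. [1] and Qin et al. [2]. Luo, Tan and Li [3] proposed inertial algorithms for finding a point of $\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$. Their mappings $T,B:U\to E$ need not map $U$ into itself. Each iterate is therefore returned to the domain by a sunny nonexpansive retraction, whose existence is assumed in [3, Condition 3.1(iii)].

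Outside Hilbert spaces this assumption is restrictive. For example, no hyperplane of $L_p(0,1)$, $p\ne2$, is the range of a norm-one projection (see [4, Proposition 4.17]). Two questions arise. Is the retraction needed by every algorithm, or only by the known ones? And how fast can an algorithm converge without it?

For self-mappings, complexity is well studied. In infinite dimensions the Picard rate $k^N$ is optimal for the distance to the fixed point (see [5,6]), and sharp residual bounds are given in [7,8]. Fixed points of $\ell_p$-contractions of the cube can be approximated with polynomially many evaluations [9], and in polynomial time for even $p$ [10] and for every fixed finite $p$ [11]. Restrictions on the domain of evaluation are considered for Euclidean optimization in [12]. These results do not cover non-self contractions on general convex subsets of $L_p$.

We answer both questions for non-self contractions that are assumed to have a fixed point. Let $c(U)$ be the least number $c$ with the following property:
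$$\text{for every } z\in E \text{ there is } x\in U \text{ such that } \|x-y\|\le c\|z-y\| \text{ for all } y\in U. \tag{1}$$
For $1<p<\infty$, let
$$\Lambda_p=\max_{0<s<1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{1/(p-1)}+(1-s)^{1/(p-1)}\big)^{1-1/p}$$
be Franchetti's constant [13]. Let $e_N(U,k)$ be the best relative error that a deterministic or randomized method can guarantee with $N$ evaluations. In separable, uniformly convex and uniformly smooth spaces we prove the following.

1. If $U\subset L_p(0,1;X)$ consists of the functions with values in a closed convex set, then $e_N(U,k)=\min\{1,kc(U)\}^N$. Hence $e_N(U,k)\to0$ for all $k<1$ if and only if $U$ is a sunny nonexpansive retract.
2. In every infinite-dimensional $L_p$ space, $\sup_Ue_N(U,k)=\min\{1,k\Lambda_p\}^N$. For $k\Lambda_p<1$, the Picard iteration with the metric projection attains this bound.
3. If $k\Lambda_p>1$, then $e_N(U,k)=1$ for every $N$ and every proper closed convex $U\subset L_p(0,1)$ with nonempty interior.
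4. For $\mu$-strongly accretive $L$-Lipschitz operators with a zero, and $p\neq 2$ close to $2$, the critical value of $\mu/L$ over all domains in $L_p(0,1)$ is an explicit number $\beta_p\sim0.6627\ldots|p-2|$.
5. On half of the cube in $\ell_p^n$, the problem is solvable in polynomial time if $k\Lambda_p<1$. If $k\Lambda_p>1$, it needs exponentially many evaluations and is NP-hard under randomized reductions.

On the unit ball of $L_3(0,1)$, for instance, there is linear convergence for $k<1/\Lambda_3=0.9126\ldots$. For larger $k$, no finite number of evaluations guarantees a reduction of the initial error by any fixed factor.

The upper bounds for contractions follow quickly from (1) and from Franchetti's inequality. The main contribution is the matching lower bounds. They use the oscillating functions behind Opial's example in $L_p$ [14] and a chain argument of the kind familiar in oracle complexity [5,15]. Condition (1) with $c=1$ is the existence of best coapproximations [16]. Related notions appear in [17,18].

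Section 2 contains the model of computation and the lemmas. Section 3 gives the algorithms and their optimality. Section 4 treats finite dimensions, and Section 5 concludes.

## 2. Preliminaries

Throughout, Banach spaces are real, separable, uniformly convex and uniformly smooth, and $1<p<\infty$. The sets $U$ and $C$ are closed and convex and have at least two points. We put $t_+=\max\{t,0\}$ and $j(t)=|t|^{p-2}t$, so that $J_px=j(x)$ in $L_p$.

We use three standard facts (see [19]). The mapping $J$ is uniformly continuous on bounded sets. The metric projection $P_U$ satisfies
$$\langle y-P_Uz,J(z-P_Uz)\rangle\le0,\quad\forall\,y\in U. \tag{2}$$
A retraction $Q:E\to U$ is sunny and nonexpansive if and only if $\langle z-Qz,J(y-Qz)\rangle\le0$ for all $z\in E$ and $y\in U$.

An *$N$-step method* on $U$ receives $x_0\in U$, successively chooses $v_1,\dots,v_N\in U$, obtains the answers $Sv_i$, and returns $v_{N+1}\in U$. Each $v_i$ is given by an arbitrary rule, defined for all $x_0$ and all possible earlier answers. The rules may depend on $U$, $k$ and $N$. They may also use a random seed, in which case they are assumed measurable. Put
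$$e_N(U,k)=\inf_{\text{methods}}\ \sup_{S,\,x_0}\ \frac{\mathbb E\|v_{N+1}-x^*\|}{\|x_0-x^*\|}.$$
Here $S:U\to E$ ranges over the $k$-contractions having a fixed point $x^*$, and $x_0\in U\setminus\{x^*\}$. Returning $x_0$ shows that $e_N(U,k)\le1$. Since
$$(1-k)\|x-x^*\|\le\|x-Sx\|\le(1+k)\|x-x^*\|,$$
our bounds also hold for the residual, up to constant factors.

**Lemma 2.1** ([13]; see also [20]): *On every probability space, $\|g-\mathbb Eg\|_p\le\Lambda_p\|g\|_p$. On $(0,1)$ the constant is best possible. Moreover, $\Lambda_2=1$ and $\Lambda_p>1$ for $p\ne2$.*

Let $1<\lambda<\Lambda_p$. By density there is a step function $g$ on $(0,1)$, with $M=2^l$ equal steps and rational values, such that $\|g-\int g\|>\lambda\|g\|$. Changing its sign if necessary, we have $b:=-\int g>0$. Then $\xi=g+b$ satisfies
$$\int\xi=0,\qquad\|\xi\|>\lambda\|\xi-b\|,\qquad\int j(\xi)>0. \tag{3}$$
The last inequality follows from $\|\xi-b\|^p\ge\|\xi\|^p-pb\int j(\xi)$. The pair $(\xi,b)$ may be multiplied by any positive number.

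We also need the constant
$$\beta_p=\max_{0<s\le1}b_p(s),\qquad b_p(s)=\frac{s^{1/p}\,|1-s^{p-2}|}{(1+s)^{1/p}(1+s^{p-1})^{1-1/p}}.$$
If $\zeta$ has mean zero and takes the two values $1$ and $-s$, then $b_p(s)=|\mathbb Ej(\zeta)|/\|\zeta\|_p^{p-1}$. In particular, $\beta_p<1$.

**Lemma 2.2:** *Let $u,v\in L_p(\Omega)$ and $\langle v,Ju\rangle\le0$. Then*

(i) $\|v\|\le\Lambda_p\|v-u\|$;

(ii) $\langle u,Jv\rangle\le\beta_p\|u\|\|v\|$.

**Proof:** We may assume $\|u\|=1$. Let $\nu$ be the probability measure with density $|u|^p$.

(i) Put $\Pi h=h-\langle h,Ju\rangle u$. On $\{u\ne0\}$, the isometry $h\mapsto h/u$ transforms $\Pi$ into $I-\mathbb E_\nu$. On $\{u=0\}$, $\Pi$ is the identity. Hence $\|\Pi\|\le\Lambda_p$. For $h=v-u$ we have $t:=-1/\langle h,Ju\rangle\in(0,1]$ and $v=(1-t)h+t\Pi h$. This proves (i).

(ii) The function $\zeta=v/u$ satisfies
$$\mathbb E_\nu\zeta\le0,\qquad\mathbb E_\nu|\zeta|^p\le\|v\|^p,\qquad\mathbb E_\nu j(\zeta)=\langle u,J_pv\rangle.$$
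Every law of mean zero is a mixture of mean-zero laws supported on at most two points [21, Lemma 14.4]. Removing a suitable fraction of the negative part of the law of $\zeta$, we see that it is a mixture of such laws and of point masses at nonpositive numbers. Each of these satisfies $\mathbb Ej(\zeta)\le\beta_p(\mathbb E|\zeta|^p)^{1-1/p}$. By Jensen's inequality, so does the mixture. ∎

Part (i) and (2) give the known bound for the metric projection in $L_p$:
$$\|P_Uz-y\|\le\Lambda_p\|z-y\|,\quad\forall\,z\in L_p(\Omega),\ y\in U. \tag{4}$$

For a finite list $y_1,\dots,y_M$ in a space $X$, with repetitions allowed, put
$$r(x)=\Big(\frac1M\sum_{i=1}^M\|x-y_i\|^p\Big)^{1/p}.$$
Let $H(X)$ be the supremum, over closed linear hyperplanes $Z\subset X$, of the infimum of the norms of linear projections onto $Z$.

**Lemma 2.3:** *Let $C\subset X$. The least constant $c(C)$ in (1) exists, lies in $[1,2]$, and satisfies*
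$$c(C)=\sup\frac{\min_{x\in C}r(x)}{r(z)}, \tag{5}$$
*where the supremum is over finite lists in $C$ and points $z\in X$ with $r(z)>0$. If $\dim X\ge2$, then $\sup_Cc(C)=H(X)$.*

**Proof:** The metric projection shows that (1) holds with $c=2$. Taking $z\in C$ shows that every admissible constant is at least $1$. Every admissible constant is also at least the supremum $c'$ in (5). We show that $c'$ is admissible.

Fix $z\in X$, a finite set $F\subset C$ and $\varepsilon>0$. Put $g_y(x)=\|x-y\|^p-c'^p\|z-y\|^p$. Suppose that no $x\in C$ satisfies $g_y(x)<\varepsilon$ for all $y\in F$. Separate the convex set
$$\{(g_y(x))_{y\in F}:x\in C\}+[0,\infty)^F$$
from $(-\infty,\varepsilon)^F$. This gives probability weights $w_y$ with $\inf_C\sum w_yg_y\ge\varepsilon$. For any $\eta>0$, all sufficiently close rational probability weights are at least $(1-\eta)w_y$. Hence the infimum remains positive for some rational weights. The corresponding list contradicts the definition of $c'$.

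Thus the weakly compact sets $\{x\in C:g_y(x)\le\varepsilon\}$, where $y\in C$ and $\varepsilon>0$, have the finite intersection property. A common point satisfies (1) with $c'$.

Next let $Z$ be a hyperplane, let $z\notin Z$, and let $x\in Z$ be given by (1). Then $y+tz\mapsto y+tx$, for $y\in Z$ and $t\in\mathbb R$, is a projection of norm at most $c(Z)$. Hence $H(X)\le\sup_Cc(C)$.

For the converse, take a list in $C$ and translate so that $0$ minimizes $r$ on $C$. Let $-f$ be the derivative of $r^p$ at $0$. Then $C\subset\{f\le0\}$, and $r\ge r(0)$ on $\{f\le0\}$ by convexity. So the ratio in (5) is at most $1$ unless $f(z)>0$. In that case let $P$ be a projection onto $\ker f$. For $y\in C$ we have $t=f(z)/f(z-y)\in(0,1]$ and
$$Pz-y=(1-t)(z-y)+tP(z-y).$$
Therefore $r(0)\le r(Pz)\le\|P\|r(z)$, and (5) gives $c(C)\le H(X)$. ∎

The next proof adapts the Banach limit argument of Takahashi and Ueda [22].

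**Lemma 2.4:** *$c(C)=1$ if and only if $C$ is a sunny nonexpansive retract of $X$.*

**Proof:** A nonexpansive retraction gives (1) with $c=1$. Conversely, let $R:X\to C$ satisfy $\|Rz-y\|\le\|z-y\|$ for all $z\in X$ and $y\in C$. Fix $z\in X$ and $x_1\in C$, and put
$$x_{n+1}=R\big(x_n+t_n(z-x_n)\big),\qquad t_n=1/n.$$
This sequence is bounded. Let $\mathfrak M$ be the limit of the means $\sum_{n\le N}t_na_n/\sum_{n\le N}t_n$ along a free ultrafilter. It is a positive linear functional on bounded sequences that extends the usual limit.

For $y\in C$, the uniform continuity of $J$ gives
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2t_n\langle z-x_n,J(x_n-y)\rangle+o(t_n).$$
Summing, we obtain
$$\mathfrak M\langle z-x_n,J(x_n-y)\rangle\ge0,\quad\forall\,y\in C. \tag{6}$$
The function $\varphi(w)=\mathfrak M\|x_n-w\|^2$ is convex, continuous and coercive. Since $\varphi(Rw)\le\varphi(w)$, it has a global minimizer $w$ lying in $C$. Differentiation gives $\mathfrak M\langle z-w,J(x_n-w)\rangle=0$. Together with (6) for $y=w$, this yields $\mathfrak M\|x_n-w\|^2=0$.

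Consequently $\mathfrak Mg(x_n)=g(w)$ for every continuous function $g$ that is bounded on bounded sets. So (6) becomes $\langle z-w,J(y-w)\rangle\le0$ for all $y\in C$. If $z\in C$, this forces $w=z$. Thus $Qz=w$ defines a sunny nonexpansive retraction. ∎

**Lemma 2.5** ([23]): *Let $\bar Z$ be the average of $n$ independent random variables, each with values in an interval of length $K$. For $t>0$, each of the events $\bar Z-\mathbb E\bar Z\ge t$ and $\bar Z-\mathbb E\bar Z\le-t$ has probability at most $\exp(-2nt^2/K^2)$.*

## 3. Main results

**Condition 3.1:** $S:U\to E$ is a $k$-contraction with a fixed point $x^*\in U$.

---

**Algorithm 1** The projected fixed point algorithm.

**Initialization:** Choose $x_0\in U$ and a mapping $R:E\to U$ such that $\|Rz-y\|\le c\|z-y\|$ for all $z\in E$ and $y\in U$.

**Iterative step:** Compute $x_{n+1}=R(Sx_n)$.

---

Under Condition 3.1 we have $\|x_{n+1}-x^*\|\le c\|Sx_n-Sx^*\|$, and hence
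$$\|x_N-x^*\|\le(kc)^N\|x_0-x^*\|. \tag{7}$$
One can always take $c=c(U)$. In $L_p$, (4) allows the explicit choice $R=P_U$ with $c=\Lambda_p$.

**Remark 3.1:** Without inertia and errors, the first algorithm of [3] iterates the retraction of
$$S=(1-t)(I+\gamma A)^{-1}(I-\gamma B)+t\big((1-\epsilon)I+\epsilon T\big).$$
Under the parameter restrictions of [3], this is a contraction with $k=t+(1-t)/(1+\gamma\mu)$ when $A$ is $\mu$-strongly accretive. Algorithm 1 is then a splitting algorithm that needs no nonexpansive retraction.

Conversely, if $S$ is any $k$-contraction, then $I-S$ is inverse strongly accretive with constant $(1-k)/(1+k)^q$. Thus $(T,A,B)=(S,0,I-S)$ satisfies the assumptions on the operators in [3]. The lower bounds below therefore apply to that problem, and to inertial and viscosity methods that evaluate the operators in their domain.

**Theorem 3.1:** *Let $C\subset X$, let $E=L_p(0,1;X)$, and let $U=\{x\in E:x(t)\in C\text{ a.e.}\}$. Then $c(U)=c(C)$ and*
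$$e_N(U,k)=\min\{1,kc(C)\}^N,\quad\forall\,k\in(0,1),\ N\ge1.$$

**Proof:** *Step 1. The upper bound.* For a simple function $z\in E$, apply (1) to each of its values and integrate. This gives $x\in U$ with $\|x-y\|\le c(C)\|z-y\|$ for all $y\in U$. For general $z$, approximate by simple functions and take a weak cluster point. Hence $c(U)\le c(C)$, and (7) gives
$$e_N(U,k)\le\min\{1,kc(U)\}^N\le\min\{1,kc(C)\}^N. \tag{8}$$

*Step 2. A random point of $U$.* Fix $0<\theta<\min\{1,kc(C)\}$ and $\eta\in(0,1)$. By Lemma 2.3, there are a list $y_1,\dots,y_M\in C$ and a point $z\in X$ such that
$$D:=\min_Cr=r(a),\qquad\rho:=r(z),\qquad\theta\rho<kD,$$
where $a\in C$. Choose $d\in((1-\eta)D,D)$ with $\theta\rho\le kd$. Put $K=(D+\operatorname{diam}\{y_i\})^p$. Then
$$\frac1M\sum_{i=1}^M\min\{\|x-y_i\|^p,K\}\ge D^p,\quad\forall\,x\in C. \tag{9}$$
Indeed, either no term is truncated, or all the distances $\|x-y_i\|$ exceed $D$.

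Partition $(0,1)$ into intervals $I_m$, $m\ge1$, of lengths $(1-\theta^p)\theta^{p(m-1)}$, and write
$$\|x\|_m^p=\frac1{|I_m|}\int_{I_m}\|x(t)\|^p\,dt.$$
Divide $I_m$ into $n_m$ equal groups, each consisting of $M$ equal cells. On the cells of each group place a uniformly random cyclic shift of $(y_1,\dots,y_M)$, independently for different groups. This defines a random function $y\in U$. Regarding $a$ and $z$ as constant functions, we always have
$$\|y-a\|_m=D,\qquad\|y-z\|_m=\rho.$$

Fix $x\in U$. The averages of $\min\{\|x(t)-y(t)\|^p,K\}$ over the groups of $I_m$ are independent and lie in $[0,K]$. By (9), their expectations are at least $D^p$. By Lemma 2.5, we can choose $n_m$ so large that
$$\mathbb P(\|x-y\|_m<d)\le\frac{\eta\,2^{-m}}{N+1},\quad\forall\,x\in U. \tag{10}$$

*Step 3. A contraction with fixed point $y$.* Put $\psi_m(x)=(1-\|x-y\|_m/d)_+$, and define $S:U\to E$ by
$$Sx=y\ \text{ on } I_1,\qquad Sx=z+\psi_m(x)(y-z)\ \text{ on } I_{m+1},\quad m\ge1.$$
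Then $Sy=y$, and
$$\|Sx-Sx'\|^p\le\sum_{m\ge1}|I_{m+1}|\frac{\rho^p}{d^p}\|x-x'\|_m^p=\Big(\frac{\theta\rho}d\Big)^p\|x-x'\|^p.$$
Thus $S$ is a $k$-contraction.

*Step 4. Each evaluation reveals one interval.* Let $S_ix$ equal $Sx$ on $I_1\cup\dots\cup I_i$ and $z$ elsewhere. The mapping $S_i$ depends only on the restriction of $y$ to the first $i$ intervals.

Run any method from $x_0=a$, answering its $i$th query $v_i$ by $S_iv_i$. For $i\le N+1$ and $m\ge i$, the point $v_i$ is independent of the restriction of $y$ to $I_m$. By (10), with probability at least $1-\eta$,
$$\|v_i-y\|_m\ge d\quad\text{for all } i\le N+1 \text{ and } m\ge i. \tag{11}$$
Fix a realization of $y$ for which (11) has probability at least $1-\eta$ over the seed of the method.

When (11) holds, $\psi_m(v_i)=0$ for $m\ge i$, so $Sv_i=S_iv_i$. By induction, the run just described is then the true run on $S$. Moreover,
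$$\|v_{N+1}-y\|^p\ge d^p\sum_{m\ge N+1}|I_m|=d^p\theta^{pN},\qquad\|x_0-y\|=D.$$
Hence $e_N(U,k)\ge(1-\eta)^2\theta^N$. Letting $\eta\to0$ and $\theta\to\min\{1,kc(C)\}$ gives equality throughout (8). Taking $k<1/2$ shows that $c(U)=c(C)$. ∎

Theorem 3.1 and Lemma 2.4 show that, for these domains, the retraction assumed in [3] is necessary for any method with a guaranteed rate on all contractions.

**Corollary 3.1:** *In the setting of Theorem 3.1, the following statements are equivalent.*

(i) *$e_N(U,k)\to0$ as $N\to\infty$, for every $k\in(0,1)$.*

(ii) *$e_N(U,k)=k^N$ for some $k\in(0,1)$ and some $N\ge1$.*

(iii) *$U$ is a sunny nonexpansive retract of $E$.*

**Corollary 3.2:** *Let $k\in(0,1)$ and $N\ge1$, and take suprema over all closed convex sets $U\subset E$.*

(i) *If $E=L_p(0,1;X)$ with $X\neq\{0\}$, then $\sup_Ue_N(U,k)=\min\{1,kH(E)\}^N$.*

(ii) *If $E$ is an infinite-dimensional $L_p$ space, then $\sup_Ue_N(U,k)=\min\{1,k\Lambda_p\}^N$. In $L_p(0,1)$, one closed subspace attains the supremum for all $k$ and $N$.*

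**Proof:** The upper bounds follow from (7), Lemma 2.3 and (4). In (i), $E$ is isometric to $L_p(0,1;E)$. So Theorem 3.1 applies to every $C\subset E$, and Lemma 2.3 gives the lower bound.

For (ii), let $p\ne2$ and take $\xi,b$ as in (3). Let $X$ be either $L_p(0,1)$ or its subspace of functions with $M$ equal steps, and let $C=\{x\in X:\int x=0\}$. Take the $M$ cyclic shifts of $\xi$ as the list. For $x\in C$, Jensen's inequality gives
$$r(x)^p=\int_0^1\!\!\int_0^1|x(t)-\xi(s)|^p\,dt\,ds\ge\|\xi\|^p.$$
Since $r(b)=\|\xi-b\|$, we obtain $c(C)>\lambda$.

For $X=L_p(0,1)$, the number $\lambda<\Lambda_p$ is arbitrary, so $c(C)=\Lambda_p$. Since $L_p(0,1;X)$ is isometric to $L_p(0,1)$, Theorem 3.1 gives the required subspace.

For the finite-dimensional choice of $X$, all the functions $a,z,y,Sx$ in the proof of Theorem 3.1 are constant on the cells. The lower bound therefore holds within the space of such functions. This space is isometric to $\ell_p$, which embeds isometrically in $E$. Now let $\lambda\to\Lambda_p$. For $p=2$, use $X=C=\mathbb R$ in both arguments. ∎

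Part (ii) includes $\ell_p$. Thus the Opial condition, which is also assumed in [3, Theorem 3.1], does not improve the worst-case rate. We next show that the threshold $1/\Lambda_p$ occurs on all the usual domains, including balls and half-spaces.

**Theorem 3.2:** *Let $U\ne L_p(0,1)$ be a closed convex subset of $L_p(0,1)$ with nonempty interior. If $k\Lambda_p<1$, then $e_N(U,k)\le(k\Lambda_p)^N$. If $k\Lambda_p>1$, then $e_N(U,k)=1$ for every $N$.*

**Proof:** The first statement is (7). For the second, take $\lambda\in(1/k,\Lambda_p)$ and $\xi,b$ as in (3), with $\|\xi\|=1$. Extend $\xi$ periodically, and put $m=\int_0^1j(\xi)\in(0,1]$. Let $\tau>0$ be so small that $k\lambda(1-\tau)\ge1$.

*Step 1. Normalization of $U$.* Since $\xi$ is bounded and has mean zero, $\sigma=\|1+t\xi\|$ satisfies $1\le\sigma\le1+O(t^2)$. Fix $t>0$ with $\sigma-1+t^2<\tau t$.

Take the largest closed ball in $U$ centred at some interior point. There are points outside $U$ arbitrarily close to this ball, and they can be separated from $U$. Translations and dilations do not change $e_N$. We may therefore assume that
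$$\{x:\|x\|\le\sigma\}\subset U\subset\{x:\langle x,j(a)\rangle\le\sigma+t^2\} \tag{12}$$
for some $a$ with $\|a\|=1$.

*Step 2. The contractions.* The function $G(s)=\int_0^s|a|^p$ carries the measure $|a|^p\,ds$ to Lebesgue measure on $(0,1)$. Put
$$\xi_n=\xi(nG),\qquad y_n=a(1+t\xi_n),\qquad z=a(1+tb),\qquad f_n=j(a\xi_n).$$
Then $\|y_n\|=\sigma$, so $y_n\in U$. Also
$$\|f_n\|=1,\qquad\langle y_n-a,f_n\rangle=\|y_n-a\|=t,\qquad\|y_n-z\|\le t/\lambda.$$
It follows that
$$S_nx=z+\frac{(\langle x-a,f_n\rangle-\tau t)_+}{(1-\tau)t}\,(y_n-z)$$
is a $k$-contraction with fixed point $y_n$. Furthermore,
$$\langle x-a,f_n\rangle\le\tau t\quad\Longrightarrow\quad S_nx=z\ \text{ and }\ \|x-y_n\|\ge(1-\tau)t. \tag{13}$$

*Step 3. The lower bound.* Let $x\in U$. The image of the measure $(x-a)j(a)\,ds$ under $G$ has an integrable density. The Riemann–Lebesgue lemma for periodic functions and (12) give
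$$\lim_{n\to\infty}\langle x-a,f_n\rangle=m\big(\langle x,j(a)\rangle-1\big)<\tau t.$$
Run any method from $x_0=a$ and answer every query by $z$. The points $v_1,\dots,v_{N+1}$ do not depend on $n$. For large $n$, all of them satisfy the hypothesis of (13) with probability at least $1-\tau$. On this event the run is the true run on $S_n$, and the relative error is at least $1-\tau$. Hence $e_N(U,k)\ge(1-\tau)^2$. Let $\tau\to0$. ∎

We turn to accretive operators, for which a different constant appears.

**Condition 3.2:** $U\subset L_p(\Omega)$, and $B:U\to L_p(\Omega)$ is $\mu$-strongly accretive and $L$-Lipschitz, with $Bx^*=0$ for some $x^*\in U$.

Define $e_N(U,\mu,L)$ as before, using evaluations of operators $B$ in this class.

---

**Algorithm 2** The projected forward algorithm.

**Initialization:** Choose $x_0\in U$ and $\gamma>0$.

**Iterative step:** Compute $x_{n+1}=P_U(x_n-\gamma Bx_n)$.

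---

**Theorem 3.3:**

(i) *Assume Condition 3.2, $\mu/L>\beta_p$ and $0<\gamma<(\mu-\beta_pL)/(2L^2)$. Then Algorithm 2 converges linearly:*
$$\|x_{n+1}-x^*\|\le\frac{1+\beta_p\gamma L+2\gamma^2L^2}{1+\gamma\mu}\,\|x_n-x^*\|.$$

(ii) *As $p\to2$, $\beta_p/|p-2|\to\max_{t>0}t/\cosh t=0.6627\ldots$*

(iii) *There is $\delta_0>0$ with the following property. If $0<|p-2|<\delta_0$, $\mu/L<\beta_p$ and $U=\{x\in L_p(0,1):\int x=0\}$, then $e_N(U,\mu,L)=1$ for every $N$.*

**Proof:** *Step 1. Proof of (i).* Put $d_n=\|x_n-x^*\|$ and $u=x_n-\gamma Bx_n-x_{n+1}$. Since $x_n\in U$, we have $\|u\|\le\gamma\|Bx_n\|\le\gamma Ld_n$. Hence $\|x_{n+1}-x_n\|\le2\gamma Ld_n$, and
$$\langle Bx_n,J(x_{n+1}-x^*)\rangle\ge\mu d_{n+1}^2-2\gamma L^2d_nd_{n+1}.$$
By (2) and Lemma 2.2(ii),
$$\langle u,J(x^*-x_{n+1})\rangle\le\beta_p\gamma Ld_nd_{n+1}.$$
Pairing the identity $x_{n+1}-x^*=(x_n-x^*)-\gamma Bx_n-u$ with $J(x_{n+1}-x^*)$ gives (i).

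*Step 2. Proof of (ii).* By the mean value theorem, $|1-s^{p-2}|=|p-2|\,|\log s|\,s^{\vartheta(p-2)}$ for some $\vartheta\in[0,1]$. Thus $b_p(s)/|p-2|\le s^{1/4}|\log s|$ for $p$ near $2$, and
$$\frac{b_p(s)}{|p-2|}\to\frac{\sqrt s\,|\log s|}{1+s}\quad\text{uniformly on }(0,1].$$
The substitution $s=e^{-2t}$ proves (ii). The maximizers of $b_p$ stay in a compact subset of $(0,1)$. Hence there is a two-valued function $\xi$ on $(0,1)$ with
$$\int\xi=0,\qquad\|\xi\|=1,\qquad\int j(\xi)=\beta_p,$$
whose values stay in a compact set $\mathcal K\subset\mathbb R\setminus\{0\}$ as $p\to2$.

*Step 3. Two scalar inequalities.* Put
$$\Phi(w)=|1+w|^p-1-pw,\qquad\Psi(w)=j(1+w)-1-(p-1)w.$$
As $p\to2$, uniformly in $w\ne0$,
$$\frac{\Phi(w)}{w^2(1+|w|)^{p-2}}\to1,\qquad\frac{\Psi(w)}{\Phi(w)}\to0. \tag{14}$$
It suffices to check this along sequences with $w\to w_0\in[-\infty,\infty]$. For $w_0=0$, use Taylor's formula. For finite $w_0\ne0$, use continuity, since $\Phi(w)=w^2$ and $\Psi=0$ at $p=2$. For infinite $w_0$, use $\Phi(w)/|w|^p\to1$ and $\Psi(w)/|w|^p\to0$.

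By (14), uniformly in $s\in\mathcal K$ and $w\ne0$,
$$\frac{\Phi(w/2)}{|s|^p\Phi(w/s)}=\frac{1+o(1)}4\Big(\frac{1+|w|/2}{|s|+|w|}\Big)^{p-2}\to\frac14.$$
So there is $\delta_0>0$ such that, for $0<|p-2|<\delta_0$, we have $\beta_p<1/4$ and
$$\Phi(w/2)\le|s|^p\Phi(w/s),\qquad\big|(1-\tfrac s2)j(s)\Psi(w/s)\big|\le(\tfrac12-\beta_p)|s|^p\Phi(w/s) \tag{15}$$
for all $s\in\mathcal K$ and $w\in\mathbb R$.

*Step 4. A linear operator.* Extend $\xi$ periodically, and put $\xi_n(t)=\xi(nt)$ and $f_n=j(\xi_n)$. For $u\in U$ define
$$W_nu=\tfrac12u+\langle u,f_n\rangle(1-\tfrac12\xi_n).$$
We claim that
$$\|W_nu\|\le\|u\|,\qquad\langle W_nu,J_pu\rangle\ge\beta_p\|u\|^p. \tag{16}$$
This is clear if $\langle u,f_n\rangle=0$. By homogeneity we may otherwise assume $\langle u,f_n\rangle=1$. Then $u=\xi_n+w$ with $\int w=\int wf_n=0$, and $W_nu=1+w/2$. In particular, $w$ has integral zero on both level sets of $\xi_n$. All terms linear in $w$ therefore vanish in the following two computations. By (15),
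$$\|W_nu\|^p=1+\int\Phi(w/2)\le1+\int|\xi_n|^p\Phi(w/\xi_n)=\|u\|^p.$$
Using also $\int j(\xi_n)=\beta_p$ and $\|\xi_n\|=1$, we get
$$\begin{aligned}\langle W_nu,J_pu\rangle-\beta_p\|u\|^p&=\int\Big[(1-\tfrac12\xi_n)j(\xi_n+w)+(\tfrac12-\beta_p)|\xi_n+w|^p\Big]\\&=\int\Big[(1-\tfrac12\xi_n)j(\xi_n)\Psi(w/\xi_n)+(\tfrac12-\beta_p)|\xi_n|^p\Phi(w/\xi_n)\Big]\ge0.\end{aligned}$$
This proves (16).

*Step 5. Proof of (iii).* For $\tau\in(0,1)$ define
$$B_nx=\tfrac12x-1+\frac{(\langle x,f_n\rangle-\tau)_+}{1-\tau}\,(1-\tfrac12\xi_n),\qquad x\in U.$$
Then $B_n\xi_n=0$. Put $u=x-x'$ and $\eta=3\tau/(2-2\tau)$. The difference $B_nx-B_nx'$ lies within $\eta\|u\|$ of a convex combination of $u/2$ and $W_nu$. By (16), $B_n$ is $(1+\eta)$-Lipschitz and $(\beta_p-\eta)$-strongly accretive. Thus $LB_n/(1+\eta)$ satisfies Condition 3.2 when $\tau$ is small.

For each $x\in U$ we have $\langle x,f_n\rangle\to\beta_p\int x=0$. Whenever $\langle x,f_n\rangle\le\tau$, we have $B_nx=x/2-1$ and $\|x-\xi_n\|\ge1-\tau$. Run any method from $x_0=0$, answering each query $v$ by $L(v/2-1)/(1+\eta)$. As in Step 3 of Theorem 3.2, a large $n$ gives $e_N(U,\mu,L)\ge(1-\tau)^2$. Let $\tau\to0$. ∎

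**Remark 3.2:** We prove the sharpness of $\beta_p$ only for $p$ near $2$. For every $p\ne2$, Theorem 3.2 applied to $B=L(I-S)/(1+k)$ gives $e_N(U,\mu,L)=1$ on its domains whenever $\mu/L<(\Lambda_p-1)/(\Lambda_p+1)$.

## 4. Computational results

In this section $\mathbb R^n$ carries the norm $\|x\|=(\frac1n\sum|x_i|^p)^{1/p}$ and the pairing $\langle x,f\rangle=\frac1n\sum x_if_i$. The numbers $p$ and $k$ are fixed.

**Example 4.1:** Coordinatewise truncation is a nonexpansive retraction onto $[-1,1]^n$. So Algorithm 1 converges on the cube at rate $k$, for every $k<1$. Now add one linear constraint:
$$U_n=\Big\{x\in[-1,1]^n:\sum_ix_i\le0\Big\}.$$
For every $p$, the metric projection is
$$(P_{U_n}z)_i=\max\{-1,\min\{1,z_i-t\}\},$$
where $t\ge0$ is the least number making the sum nonpositive. Indeed, this point minimizes $\sum_i(|x_i-z_i|^p+pt^{p-1}x_i)$ on the cube and satisfies complementary slackness. For rational $z$ it can be computed exactly by sorting.

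We use the following property of Reed–Solomon codes concatenated with Hadamard codes. The idea of encoding NP witnesses by list-decodable codes appears in [24].

**Lemma 4.1** ([25]): *Fix $\delta>0$. There are polynomial-time computable mappings $\Gamma:\{0,1\}^d\to\{-1,1\}^h$, with $h$ polynomially bounded in $d$, having the following property. Given $g\in\{-1,1\}^h$, all $w$ with $\langle g,\Gamma(w)\rangle\ge\delta$ can be listed in time polynomial in $d$.*

**Theorem 4.1:** *Consider $k$-contractions $S:U_n\to\mathbb R^n$ with a fixed point $x^*$, and the task of finding $x\in U_n$ with $\|x-x^*\|\le\varepsilon$.*

(i) *If $k\Lambda_p<1$, then $O(\log(2/\varepsilon))$ evaluations suffice for $0<\varepsilon<1$. The running time is polynomial if $S$ can be evaluated at rational points in polynomial time.*

(ii) *If $k\Lambda_p>1$, there are $\varepsilon,c_0>0$ and $M\in\mathbb N$ such that, for every multiple $n$ of $M$, a method that succeeds with probability at least $1/2$ on every instance needs $N\ge\frac12e^{c_0n}-1$ evaluations.*

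(iii) *If $k\Lambda_p>1$ and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time algorithm solves the task for this $\varepsilon$, even when it is given a polynomial-time program for $S$.*

**Proof:** *Step 1. Proof of (i).* Run Algorithm 1 from $0$ with $R=P_{U_n}$. After each step, round all coordinates down to a dyadic grid of mesh at most $\varepsilon(1-k\Lambda_p)/2$. Rounding preserves $U_n$ and controls the bit length. The error after $N$ steps is at most $(k\Lambda_p)^N+\varepsilon/2$.

*Step 2. A family of contractions.* Let $\lambda\in(1/k,\Lambda_p)$, and take rational $\xi,b$ as in (3) with $|\xi|\le1$. Regard $\xi$ as a vector with $M=2^l$ entries. Approximating $j(\xi)/\|\xi\|^p$, we find $\chi\in\mathbb Q^M$ and a rational $\tau\in(0,1)$ such that
$$\langle\xi,\chi\rangle=1,\qquad\langle1,\chi\rangle>0,\qquad\|\chi\|_*\|\xi-b\|\le k(1-\tau),$$
where $\|\cdot\|_*$ is the dual norm.

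Let $\pi:\{1,\dots,n\}\to\{1,\dots,M\}$ take all values equally often. Put $y_\pi=\xi\circ\pi\in U_n$, $f_\pi=\chi\circ\pi$ and
$$S_\pi x=b+\frac{(\langle x,f_\pi\rangle-\tau)_+}{1-\tau}\,(y_\pi-b).$$
This is a $k$-contraction with fixed point $y_\pi$. With $\varepsilon=(1-\tau)/(2\|\chi\|_*)$, we have
$$\langle x,f_\pi\rangle\le\tau\quad\Longrightarrow\quad S_\pi x=b\ \text{ and }\ \|x-y_\pi\|>\varepsilon. \tag{17}$$

*Step 3. Proof of (ii).* Let $\pi$ consist of $n/M$ independent uniformly random cyclic shifts of $(1,\dots,M)$. For $x\in U_n$, the number $\langle x,f_\pi\rangle$ is an average of $n/M$ independent variables bounded in modulus by $\max|\chi_i|$. Its expectation is $\langle x,1\rangle\langle1,\chi\rangle\le0$. By Lemma 2.5,
$$\mathbb P(\langle x,f_\pi\rangle>\tau)\le e^{-c_0n},$$
where $c_0>0$ does not depend on $x$ or $n$. Run a method with all answers equal to $b$. By (17), its probability of success on the random mapping $S_\pi$ is at most $(N+1)e^{-c_0n}$.

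*Step 4. Decoding.* Identify $\{1,\dots,M\}$ with $\{-1,1\}^l$, and expand
$$\chi(\omega)=\sum_{F\subset\{1,\dots,l\}}\hat\chi_F\prod_{s\in F}\omega_s.$$
Choose a rational $\delta>0$ with $\delta\sum_F|\hat\chi_F|\le\tau$, and take $\Gamma$ from Lemma 4.1. Replacing $\Gamma$ by $(\Gamma,-\Gamma)$ and decoding both halves, we may assume that each codeword has equally many entries $1$ and $-1$.

For rational $g\in[-1,1]^h$ we have $g_i=\frac12\int_{-1}^1\operatorname{sgn}(g_i-s)\,ds$. So $g$ is a convex combination of at most $h+1$ explicit sign vectors. Decoding these and their negatives gives, in polynomial time, a list containing every $w$ with $|\langle g,\Gamma(w)\rangle|\ge\delta$.

Let $n=h^l$, index the coordinates by $(i_1,\dots,i_l)$, and put
$$\pi_w(i_1,\dots,i_l)=(\Gamma(w)_{i_1},\dots,\Gamma(w)_{i_l}).$$
This mapping takes all values equally often. Suppose that $x\in U_n$ and $\langle x,f_{\pi_w}\rangle>\tau$. The term $F=\emptyset$ contributes $\hat\chi_\emptyset\langle x,1\rangle\le0$. Hence some $F\ne\emptyset$ satisfies
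$$\Big|\frac1n\sum_{i_1,\dots,i_l}x_{i_1,\dots,i_l}\prod_{s\in F}\Gamma(w)_{i_s}\Big|\ge\delta.$$
Choose $s\in F$. For some fixed values of the indices other than $i_s$, the resulting row $g\in[-1,1]^h$ of $x$ satisfies $|\langle g,\Gamma(w)\rangle|\ge\delta$. There are only $lh^{l-1}$ rows in all directions. Thus, from a rational $x\in U_n$, we can compute in polynomial time a list
$$\mathcal L(x)\supset\{w:\langle x,f_{\pi_w}\rangle>\tau\}.$$

*Step 5. Proof of (iii).* Given a Boolean formula in $d$ variables, consider the following polynomial-time program. On input $x$, compute $\mathcal L(x)$. If this list contains a satisfying assignment $w$, return $S_{\pi_w}x$. Otherwise return $b$.

Suppose that the formula has exactly one satisfying assignment $w^*$. By (17), the program evaluates $S_{\pi_{w^*}}$ at every rational point of $U_n$. Again by (17), every rational $x\in U_n$ within $\varepsilon$ of the fixed point satisfies $w^*\in\mathcal L(x)$. A polynomial-time algorithm for our task would therefore solve every uniquely satisfiable formula. By the theorem of Valiant and Vazirani [26], this implies $\mathrm{NP}=\mathrm{RP}$. ∎

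## 5. Conclusions

For non-self contractions with a fixed point, the absence of a nonexpansive retraction multiplies the optimal rate by a geometric constant, until that rate reaches $1$. The constant is $c(U)$ for pointwise constraints and $\Lambda_p$ for the worst domain in an infinite-dimensional $L_p$ space. Inertia, viscosity terms and randomization cannot improve these worst-case rates. For $p\ne2$, the threshold $1/\Lambda_p$ also governs every proper convex domain with nonempty interior in $L_p(0,1)$, and polynomial-time solvability on half of a cube, provided that $\mathrm{NP}\ne\mathrm{RP}$.

For an individual domain in Theorem 3.2, we have not determined the optimal rate at or below the threshold. The critical value of $\mu/L$ for $p$ far from $2$ also remains open.
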